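# Recall, Long-Term Memory and Exact Matching in Foraging Automata

Claude

*Autonomous unpublished manuscript*

A bee forages on $m$ sources that reward her independently, with fixed unknown probabilities strictly between 0 and 1. She recalls her last $L$ visits and also keeps a long-term register with $r$ possible values. For any prescribed dependence of positive long-run visit frequencies on the probabilities, we determine the least $r$ that produces it when $L$ may be any finite number. The worst case among finite automata is exactly $(m-1)!$, and every smaller value occurs. Thus bounded recall reproduces the frequencies of every such automaton for two sources, but not for three or more. For the Matching Law the register is never needed. We describe all sets of environments on which one automaton can match exactly, and show that bounded recall matches on each of them. Finally, for every $m$ a single bounded-recall rule supports the Ideal Free Distribution for all supply shares, in the static sense of Thuijsman *et al.* (1995). For $m\ge3$ the cyclic failures strategies fail to do so for almost all shares.

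## 1. Introduction

Offer a bee a yellow and a blue flower many times, and let them be full with probabilities $p$ and $q$. She obeys the Matching Law if her visits to them are eventually in the ratio $p:q$. Thuijsman *et al.* (1995) explained this behavior by simple strategies, one being the failures strategy: leave a color after a fixed number of consecutive empty flowers. They connected these strategies with the Ideal Free Distribution (IFD), under which a population divides itself in proportion to the supplies. At the end of their Section 3 they asked what general finite automata can achieve in these two respects.

Their biological premise is that a bee relies on short-term memory. The failures strategy indeed consults only the last few visits, whereas a general automaton can retain information indefinitely. This raises two questions. How much long-term memory must be added to recall in order to imitate an automaton? And does long-term memory help a bee to match?

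We answer both for any number $m$ of independent Bernoulli sources. The length of recall is finite but otherwise unrestricted, and imitation refers to long-run visit frequencies.

(i) The least number of values that a long-term register must take is the *route number* of the frequencies, a quantity defined from the frequencies alone (Theorem 2.3). It can be any integer from 1 to $(m-1)!$ (Theorem 2.4).

(ii) A set of environments can be matched exactly by an automaton if and only if it can be matched with bounded recall, and we give an algebraic criterion for this (Theorem 4.1). With two sources, some integer polynomial must vanish on the set and have no zero on the open sides $p=0$ and $q=0$ of the unit square (Theorem 4.2).

(iii) The static IFD theorem of Thuijsman *et al.* extends to $m\ge3$ sources with one bounded-recall rule, but not with cyclic failures strategies (Theorem 4.3).

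Section 2 gives the lower bounds and Section 3 the strategy that attains them. Section 4 treats matching and the IFD, and Section 5 discusses earlier work.

## 2. Routes and Long-Term Memory

Let $M=\{1,\dots,m\}$, $m\ge2$, and $\Omega=(0,1)^m$. In the *environment* $p\in\Omega$, a visit to source $i$ has outcome 1 with probability $p_i$ and outcome 0 otherwise, independently of the past. We write
$$\bar p_i=1-p_i,\qquad z_i=p_i/\bar p_i,\qquad u_i=p_i\bar p_i,\qquad u_I=\prod_{i\in I}u_i,$$
and $|y|=\sum_i y_i$. Since $u_i\le1/4$, a positive constant in front of a lower bound $u_I^d$, with $I\ne\emptyset$, can be removed by increasing $d$.

DEFINITION 2.1. *The state of an $(L,r)$-rule consists of a window, which lists the last $L$ pairs (source, outcome), and a register with values in $\{1,\dots,r\}$. The next source is a function of the state. The next register value is a function of the state and the new outcome. An initial state is given.*

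*A law is a map $f:\Omega\to(0,1)^m$ with $|f|=1$. A rule produces $f$ if, in every environment $p$, its visit frequencies converge almost surely to $f(p)$.*

An $(L,1)$-rule is a *bounded-recall rule*. A foraging automaton with $n$ states is a $(0,n)$-rule, and every rule is a finite automaton.

Let $\mathcal S$ be the set of quotients of nonzero polynomials in $z_1,\dots,z_m$ with nonnegative rational coefficients. It contains $p_i$ and $\bar p_i$ and is closed under addition, multiplication and division. We use the Markov chain tree theorem (Anantharam & Tsoucas, 1989): in a finite irreducible chain, the stationary probability of $s$ is proportional to the sum, over spanning trees directed towards $s$, of the products of the transition probabilities. Hence the stationary probabilities of an irreducible foraging automaton belong to $\mathcal S$.

A *route* is an ordering $\sigma=(\sigma_1,\dots,\sigma_m)$ of $M$.

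DEFINITION 2.2. *A law $f$ is regular if all $f_i\in\mathcal S$ and, for some $d$,*
$$\max_{j\notin I}f_j(p)\ge u_I^d\qquad(p\in\Omega,\ \emptyset\ne I\subsetneq M).\tag{1}$$
*A route $\sigma$ is $d$-open at $p$ if*
$$f_{\sigma_l}(p)\ge(u_{\sigma_1}\cdots u_{\sigma_{l-1}})^d\qquad(l=2,\dots,m).\tag{2}$$
*For $i\in M$, $x\in\{0,1\}$ and $c>0$, put*
$$D(i,x,c)=\{p\in\Omega:\ |p_i-x|\le1/2,\ f_i(p)\ge1-c\}.$$
*The route number $\rho(f)$ of a regular law is the least $r\ge1$ with the following property. There are $c,d>0$ and sets $\mathcal R(i,x)$, each consisting of at most $r$ routes starting at $i$, such that at every $p\in D(i,x,c)$ some route of $\mathcal R(i,x)$ is $d$-open.*

By (1), listing first $i$ and then the other sources in decreasing order of $f_j(p)$ gives a $d$-open route. Therefore $\rho(f)\le(m-1)!$.

The idea behind the definition is this. A bee that spends nearly all her time at one source often sees a long run of identical outcomes there. Such a run erases her window, and only the register can then tell her which way to leave.

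THEOREM 2.3. *A law $f$ is produced by an $(L,r)$-rule for some $L$ if and only if $f$ is regular and $\rho(f)\le r$.*

*Proof of necessity.* The graph of possible transitions does not depend on $p$. Choose a closed communicating class that can be reached from the initial state. Let it have $n$ states and stationary distribution $\pi$, and let $\kappa(s)$ be the source visited in state $s$. The class is entered with positive probability, so $f_i=\sum_{\kappa(s)=i}\pi(s)$. In particular every source occurs in the class, and $f_i\in\mathcal S$.

For a state $s$ and a set $I\subsetneq M$ containing $\kappa(s)$, fix a shortest path from $s$ to a state whose source lies outside $I$. Call that source $j(s,I)$; it does not depend on $p$. The path has fewer than $n$ steps, each of probability at least $u_I$. By stationarity,
$$f_{j(s,I)}\ge\pi(s)\,u_I^n.\tag{3}$$
Take $s$ with $\pi(s)\ge1/n$. Either $\kappa(s)\notin I$ or (3) applies, and (1) follows in both cases.

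Each state $s$ also defines a route $\sigma(s)$, by $\sigma_1=\kappa(s)$ and $\sigma_l=j(s,\{\sigma_1,\dots,\sigma_{l-1}\})$. By (3), this route is $d$-open whenever $d\ge n$ and $\pi(s)\ge4^{n-d}$.

Now fix $i$ and $x$. Let $Z$ be the set of states in the class that have source $i$ and window $(i,x),\dots,(i,x)$. It has at most $r$ elements. Suppose $|p_i-x|\le1/2$ and start the chain from $\pi$. With probability at least $2^{-L}f_i$, the first source is $i$ and the first $L$ outcomes at $i$ all equal $x$. In that event either one of the next $L$ states has another source, or the last of them lies in $Z$. Hence
$$2^{-L}f_i\le L(1-f_i)+\pi(Z).\tag{4}$$
Put $c=2^{-L-2}/(L+1)$. On $D(i,x,c)$, inequality (4) gives $\pi(Z)\ge2^{-L-2}$, so some $s\in Z$ has $\pi(s)\ge2^{-L-2}/r$. Thus $\mathcal R(i,x)=\{\sigma(s):s\in Z\}$ has the required property for large $d$. □

Sufficiency is proved in Section 3.

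### A HIERARCHY OF MEMORIES

With two sources the route number is always 1. With three sources, the law proportional to
$$\big(p_2+p_3,\ \ p_1(p_2+p_3^2),\ \ p_1(p_3+p_2^2)\big)$$
has route number 2. When $p_1$ is small, the bee must leave source 1 by way of source 2 in some environments and by way of source 3 in others. This is a case of the following construction.

THEOREM 2.4. *For each $r\in\{1,\dots,(m-1)!\}$ there is a regular law $f$ with $\rho(f)=r$. Moreover, every regular law $f'$ with $f'\le Kf$ on $\Omega$, for some constant $K$, has $\rho(f')\ge r$.*

*Proof.* Let $\Sigma$ be a set of $r$ routes starting at 1. Let $h_{\sigma j}$ be the product of the $p_i$ over the sources $i$ that precede $j$ in $\sigma$. Put
$$\omega_\sigma=\prod_jh_{\sigma j},\qquad A_j=\frac{\sum_{\sigma\in\Sigma}\omega_\sigma h_{\sigma j}}{\sum_{\sigma\in\Sigma}\omega_\sigma},\qquad f=\frac{A}{|A|}.\tag{5}$$
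Then $A_1=1$, and $A_j\le p_1$ for $j\ne1$.

If $\sigma\in\Sigma$ maximizes $\omega_\sigma$ at $p$, then $f_j\ge h_{\sigma j}/(mr)$ for all $j$. So $\sigma$ is $d$-open at $p$, for a $d$ that depends only on $m$. The same bound, applied to the first source of $\sigma$ outside $I$, gives (1). For $i\ne1$ we have $f_i\le1/2$, so $D(i,x,1/4)$ is empty. Hence $f$ is regular and $\rho(f)\le r$.

Now let $f'\le Kf$, let $c,d>0$, and let $\tau\in\Sigma$. Choose $p_1\le\min\{1/2,\,c/(Km)\}$. For $l=2,\dots,m$ in turn, choose $p_{\tau_l}$ so small that
$$p_{\tau_l}\le p_{\tau_{l-1}}^2\qquad\text{and}\qquad Kr\,p_{\tau_l}<(u_{\tau_1}\cdots u_{\tau_{l-1}})^d.$$
This environment lies in the set $D(1,0,c)$ of $f'$.

We claim that $A_{\tau_{l+1}}\le r\,p_{\tau_l}$. Consider the term of $\sigma$ in (5). If $\tau_l$ precedes $\tau_{l+1}$ in $\sigma$, then $h_{\sigma\tau_{l+1}}\le p_{\tau_l}$. Otherwise, note that $\omega_\sigma/\omega_\tau$ is a product over the pairs of sources that $\sigma$ and $\tau$ order differently, each factor being the smaller probability divided by the larger. So $\omega_\sigma/\omega_\tau\le p_{\tau_{l+1}}/p_{\tau_l}\le p_{\tau_l}$. This proves the claim.

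Let $\sigma$ be any route from 1 other than $\tau$, and let $l$ be the first position where they differ. Then $\sigma_l=\tau_t$ for some $t>l$, and
$$f'_{\sigma_l}\le Kr\,p_{\tau_{t-1}}\le Kr\,p_{\tau_l}<(u_{\sigma_1}\cdots u_{\sigma_{l-1}})^d.$$
Thus no route from 1 other than $\tau$ is $d$-open for $f'$ at $p$. Consequently $\mathcal R(1,0)$ must contain all of $\Sigma$. Taking $f'=f$ gives $\rho(f)=r$. □

By Theorems 2.3 and 2.4, every law of a finite automaton is produced by finite recall together with $(m-1)!$ register values. With fewer values, some of these laws cannot even be approximated to within a constant factor.

## 3. The Signalling Strategy

Fix a regular law $f$ with $\rho(f)\le r$. Take $c$, $d$ and $\mathcal R(i,x)$ as in Definition 2.2, with $d$ large enough for (1) as well. Our bee alternates between *modes*, and writes the number of her mode into her own sequence of visits so that she can read it back later.

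There is a *short mode* for each route $\sigma$, and a *long mode* for each triple $(i,x,\sigma)$ with $\sigma\in\mathcal R(i,x)$. Number the modes $a=1,2,\dots$; there are at most $3\cdot m!$ of them. The integer $k\ge3$ below will be chosen large.

DEFINITION 3.1. *Let mode $a$ have route $\sigma$, and put $i=\sigma_1$, $j=\sigma_2$.*

(i) *Signal $s$ is the sequence of visits $i\,i\,(j\,i)^s\,i$. Its outcomes are ignored.*

(ii) *A test at a source consists of $2k$ visits. It is passed if the outcomes are $k$ ones followed by $k$ zeros.*

(iii) *In the long mode $(i,x,\sigma)$, a wait consists of visits to $i$. It stops as soon as it has lasted at least $k^2$ visits and at least $k$ of its last $3k$ outcomes differ from $x$.*

(iv) *An attempt consists of signal $2a-1$, a first stage at $i$, and tests at $\sigma_2,\dots,\sigma_{m-1}$ in that order. The first stage is a test in a short mode and a wait in a long mode. The attempt is abandoned at the first failed test, and otherwise succeeds.*

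(v) *A survey consists of rounds. A round is signal $2a$ followed by three consecutive visits to each of $1,\dots,m$. The first outcomes at the $m$ sources form the sample of the round. Another round follows if and only if the second and third outcomes at source 1 are $1,0$.*

*A cycle consists of attempts, repeated until one succeeds, followed by a survey.*

The number of rounds in a survey is geometric with mean at most $4/3$, and is independent of the samples. Let $V_{aj}(p)$ be the mean number of visits to $j$ in a cycle of mode $a$, and let $V_a=(V_{aj})_{j\in M}$. Repeating this cycle forever defines an irreducible finite automaton, in which we may give the first visit of a cycle its own state $s_0$. Then $V_{aj}=\sum_{\kappa(s)=j}\pi(s)/\pi(s_0)$, so $V_{aj}\in\mathcal S$.

### THE WEIGHTS OF THE MODES

We want to express $f$ as a combination of the $V_a$ with coefficients in $\mathcal S$. The first lemma permits the necessary subtractions. It is a form of Handelman's (1985) positivity theorem. We include a proof by the method of large powers (cf. Fritz, 2021).

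LEMMA 3.2. *If $g,h\in\mathcal S$ and $\sup_\Omega g/h<1$, then $h-g\in\mathcal S$.*

*Proof.* For $g,h\in\mathcal S$ write $g\prec h$ if $h-g\in\mathcal S$. Since $h^t-g^t$ is $h-g$ times an element of $\mathcal S$, the relation $g^t\prec h^t$ implies $g\prec h$.

After clearing denominators, we may assume that $g,h$ are polynomials in $z$ with nonnegative integer coefficients, and that $g\le\lambda h$ for a rational $\lambda<1$. Write $h=\sum_{\nu=1}^sz^{v_\nu}$, repeating monomials as needed.

Let $\gamma z^v$ be a term of $g^n$. For every $y\in\mathbb R^m$, substituting $z_i=e^{y_i}$ gives
$$\log(\gamma/\lambda^n)\le n\log h-v\cdot y=\max_\mu\Big[nH(\mu)+\Big(n\sum_\nu\mu_\nu v_\nu-v\Big)\cdot y\Big].$$
Here $\mu$ ranges over probability vectors and $H$ is entropy. The bracket is continuous and concave in $\mu$ and affine in $y$, so the infimum over $y$ and the maximum over $\mu$ may be interchanged (Sion, 1958). We obtain $\mu$ with
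$$n\sum_\nu\mu_\nu v_\nu=v\qquad\text{and}\qquad\gamma\le\lambda^ne^{nH(\mu)}.$$
The equality defines a rational polytope, so we may take $\mu$ rational at the price of a factor 2 in the inequality.

If $nt\mu$ is integral, the coefficient of $z^{tv}$ in $h^{nt}$ is at least the multinomial coefficient $\binom{nt}{nt\mu}\ge e^{ntH(\mu)}/(nt+1)^s$. For large such $t$ it follows that $(\gamma z^v)^t\prec(3\lambda^nh^n)^t$. Therefore $\gamma z^v\prec3\lambda^nh^n$.

Finally, $g^n$ has $O(n^m)$ terms. Summing over them gives $g^n\prec h^n$ for large $n$, and hence $g\prec h$. □

For a mode $a$ whose route starts at $i$, put
$$\Delta_a=\sum_{j\ne i}\frac{V_{aj}\,f_i}{V_{ai}\,f_j}\in\mathcal S.$$
Let $\mathcal A_i$ be the set of these modes.

LEMMA 3.3. *As $k\to\infty$, $\min_{a\in\mathcal A_i}\Delta_a(p)\to0$ uniformly in $p$ and $i$.*

*Proof.* Consider a mode in $\mathcal A_i$ with route $\sigma$. Let $\ell$ be the mean length of its first stage. Put $\beta_2=u_i^k$ for a short mode and $\beta_2=1$ for a long mode, and let
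$$\beta_l=\beta_2(u_{\sigma_2}\cdots u_{\sigma_{l-1}})^k\qquad(3\le l\le m).$$
An attempt reaches the test at $\sigma_l$ with probability $\beta_l$ for $l<m$, and succeeds with probability $\beta_m$.

Let $C$, depending only on $m$, bound the length of a signal plus the mean length of a survey. Assume $2k\ge C$ and $k\ge2d$. The mean number of attempts is $1/\beta_m$, and the signal of an attempt uses only $\sigma_1$ and $\sigma_2$. Hence
$$\beta_mV_{ai}\ge\ell,\qquad\beta_mV_{a\sigma_2}\le2k\beta_2+C,\qquad\beta_mV_{a\sigma_l}\le4k\beta_l\quad(l\ge3).\tag{6}$$

Suppose first that $f_i(p)<1-c$. Use the short mode whose route lists the other sources in decreasing order of $f_j(p)$. This route is $d$-open, $f_{\sigma_2}\ge c/m$, and $\ell=2k$. By (2) and (6),
$$\Delta_a\le\frac mc\Big(4^{-k}+\frac C{2k}\Big)+2m\,4^{d-k}.$$

Otherwise $p\in D(i,x,c)$ for some $x$. Use a long mode $(i,x,\sigma)$ with $\sigma$ $d$-open at $p$. By (2) and (6),
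$$\Delta_a\le\frac{4mk}{\ell\,u_i^d}.$$
Let $\delta=|p_i-x|\le1/2$. This is the probability of an outcome different from $x$, and $u_i\ge\delta/2$.

If $\delta\ge1/64$, then $\ell\ge k^2$ gives $\Delta_a\le4m\,128^d/k$.

If $\delta<1/64$, the wait stops at any given time with probability at most $\eta=2^{3k}\delta^k\le\delta^{k/2}$. So $\ell\ge\sum_{t\ge0}\max\{1-t\eta,0\}\ge1/(2\eta)$, and $\Delta_a\le8mk\,2^d\,64^{d-k/2}$.

All three bounds tend to 0. □

LEMMA 3.4. *For large $k$ there are $\alpha_a\in\mathcal S$ with $f=\sum_a\alpha_aV_a$.*

*Proof.* For $a\in\mathcal A_i$ put $\theta_a=\Delta_a^{-1}/\sum_{a'\in\mathcal A_i}\Delta_{a'}^{-1}$, and let
$$U^i=\sum_{a\in\mathcal A_i}\theta_a\frac{f_i}{V_{ai}}V_a.$$
Then $U^i_i=f_i$. For $j\ne i$ we have $U^i_j=\epsilon_{ji}f_j$ with $\epsilon_{ji}\in\mathcal S$, and
$$\sum_{j\ne i}\epsilon_{ji}=\sum_{a\in\mathcal A_i}\theta_a\Delta_a\le3\cdot m!\,\min_{a\in\mathcal A_i}\Delta_a.$$
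By Lemma 3.3, the $\epsilon_{ji}$ are uniformly small for large $k$.

The equation $\sum_i\lambda_iU^i=f$ is the linear system
$$\lambda_j+\sum_{i\ne j}\epsilon_{ji}\lambda_i=1\qquad(j\in M).$$
Each determinant in Cramer's rule is a fixed integer polynomial in the $\epsilon_{ji}$ with constant term 1. For large $k$, its negative terms have total absolute value at most $1/2$ throughout $\Omega$. By Lemma 3.2 each determinant lies in $\mathcal S$, and so does each $\lambda_i$. Take $\alpha_a=\lambda_i\theta_af_i/V_{ai}$. □

### CHANGING MODES

Fix such a $k$. Multiply the $\alpha_a$ by a common factor so that they become polynomials $P_a(z)$ with nonnegative integer coefficients. Choose an integer $n$ larger than all their degrees and than the sum of all their coefficients, and put $N=3n$.

Let $z^v$ be a monomial occurring in some $P_a$. Consider the sequences of $N$ samples that contain exactly $v_i+n$ successes at each source $i$. There are at least $N$ such sequences, and each has probability $z^v\prod_iz_i^n\bar p_i^N$. Allot to mode $a$ as many of them as the coefficient of $z^v$ in $P_a$, using no sequence twice. This is the block simulation of Mossel & Peres (2005).

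The strategy is now as follows. Start a cycle in mode 1. If a survey ends after exactly $N$ rounds and its samples are allotted to $a$, perform the next cycle in mode $a$. After any other survey, perform the next cycle in the same mode. This provision does not alter the vectors $V_a$.

The probability of being directed to mode $a$ is $\xi(p)\alpha_a(p)$, where $\xi(p)>0$ depends neither on $a$ nor on the current mode. Hence the successive modes form an irreducible Markov chain whose stationary distribution is proportional to $(\alpha_a)$. The cycles performed in any one mode are independent and identically distributed, with finite mean length. By the strong law of large numbers, the visit frequencies converge almost surely to $\sum_a\alpha_aV_a=f$.

### WHAT THE BEE MUST REMEMBER

*Proof of sufficiency in Theorem 2.3.* It remains to implement this strategy by an $(L,r)$-rule. Give the long modes with the same pair $(i,x)$ distinct labels in $\{1,\dots,r\}$, and give the short modes label 1. The register holds the label of the mode to which the next visit belongs.

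The bee's *situation* consists of her mode, her place in the cycle, and the following data:

- in a test, its outcomes so far;
- in a wait, its duration capped at $k^2$ and up to $3k$ of its latest outcomes;
- in a survey, the outcomes since the signal of the current round, together with the samples of the earlier rounds if there are fewer than $N$ of them, and otherwise only the fact that there are at least $N$.

The situation determines the next source and, with the next outcome, the next situation. We show that a long window and the register determine the situation.

Signals can be recognized in the sequence of sources. All visits outside signals come in blocks of at least two visits to one source, and every signal begins and ends with such a block. So runs of length one occur only within signals, and signal $s$ is identified by its $2s-1$ consecutive runs of length one.

Let $b$ bound the number of visits outside waits from the start of one signal to the end of the next. Put
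$$L_0=2b+k^2+1,\qquad L=L_0+Nb,$$
and consider any time after at least $L$ visits.

Suppose the last $L_0$ visits contain a complete signal. It reveals the mode, and whether an attempt or a round was beginning. In the case of a round, the preceding rounds of that survey are recognized by their signals, and up to $N$ of them can be read from the window. So the situation at the end of the signal is known. The outcomes since then determine the present situation.

Suppose instead that the last $L_0$ visits contain no complete signal. Then they lie between the start of one signal and the end of the next, and the latter is unfinished. Their positions $b+1,\dots,b+k^2+1$ must therefore belong to a single wait. At position $b+k^2$ this wait had lasted at least $k^2$ visits and did not stop. So fewer than $k$ of the $3k$ outcomes ending there differ from $x$. The window thus reveals both $i$ and $x$. No survey has ended since that wait, so the register still holds the label of its mode. We now know the mode and the situation at position $b+k^2$, and hence the present situation.

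This defines the rule on every pair (window, register) that can occur. Define it arbitrarily on the other pairs, and take as initial state any pair that can occur after $L$ visits. The corresponding history has positive probability in every environment, so the rule produces $f$. □

## 4. Exact Matching

Put $g(p)=p/|p|$. A rule *matches on* $E\subset\Omega$ if, in each $p\in E$, its visit frequencies converge almost surely to $g(p)$.

For example, the near–far strategy changes color after every failure. Its visits are in the ratio $\bar q:\bar p$, so it matches on the lines $p=q$ and $p+q=1$. Theorem 3.3 of Thuijsman *et al.* (1995) reaches other environments by allowing non-integer numbers of failures, which a single automaton of their type cannot use. We now determine all sets on which a single automaton can match.

Let $w\in\mathbb R^m$. For a nonzero polynomial $P(z)$ with nonnegative coefficients, let $\operatorname{ord}_wP$ be the minimum of $v\cdot w$ over its monomials $z^v$. Put $\operatorname{ord}_w(P/Q)=\operatorname{ord}_wP-\operatorname{ord}_wQ$. Let $p(w)$ be the environment with $z_i=e^{-w_i}$. Comparing each polynomial with its largest term shows that, for $\phi\in\mathcal S$,
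$$\sup_w\big|\log\phi(p(w))+\operatorname{ord}_w\phi\big|<\infty.\tag{7}$$
So the order is well defined on $\mathcal S$. It is continuous and positively homogeneous in $w$, and the order of a sum is the minimum of the orders. Let
$$W=\{w\in[0,1]^m:\ \min_iw_i=0,\ \max_iw_i=1\}.$$
These are the directions in which some sources dry up while the others are held fixed.

THEOREM 4.1. *For a nonempty set $E\subset\Omega$ the following are equivalent.*

(i) *Some finite automaton matches on $E$.*

(ii) *Some bounded-recall rule matches on $E$.*

(iii) *For every $w\in W$ there are nonzero polynomials $P(z),Q(z)$ with nonnegative integer coefficients such that $P=Q$ on $E$ and $\operatorname{ord}_wP\ne\operatorname{ord}_wQ$.*

*Proof.* Clearly (ii) implies (i).

Assume (i), and restart the automaton in a reachable closed class. Its frequencies $f$ then equal $g$ on $E$, so all sources occur in the class. By Theorem 2.3, $f$ is a regular law. Given $w\in W$, put $J=\{j:w_j>0\}$ and
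$$\phi=\sum_{j\in J}f_j\Big/\sum_{j\in J}g_j\in\mathcal S.$$
Then $\phi=1$ on $E$. Along $p(tw)$, as $t\to\infty$, the denominator tends to 0, while by (1) the numerator stays bounded away from 0. By (7), $\operatorname{ord}_w\phi<0$. This gives (iii).

Assume (iii). For each $w\in W$, one of $P/Q$ and $Q/P$ has negative order near $w$. Since $W$ is compact, an average of finitely many such quotients has negative order on all of $W$. A suitable power $\Psi\in\mathcal S$ of this average satisfies
$$\Psi=1\text{ on }E,\qquad\operatorname{ord}_w\Psi\le-3\text{ on }W.$$
Use the maximum norm, and choose $\eta\in(0,1)$ so that the order is at most $-2$ within distance $\eta$ of $W$. Call $w\ne0$ *near* if $w/\|w\|$ is within distance $\eta$ of $W$. We always have $g_j(p(w))\ge e^{-\|w\|}/(2m)$. By (7), the functions $g_j^2\Psi$ are therefore bounded below by a positive constant at all $p(w)$ with $w$ near.

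Define
$$F_j=\frac{g_j+g_j^2\Psi}{1+g_j^2\Psi}\cdot\frac{1+g_j^2}{1+g_j}\in\mathcal S,\qquad f=\frac F{|F|}.\tag{8}$$
On $E$ we have $F=g$, and hence $f=g$. The first factor in (8) is a weighted mean of $g_j$ and 1, and the second lies in $[1/2,1]$. Thus $f_j\ge g_j/(2m)$ everywhere. Moreover, all $f_j$ are bounded below by a positive constant when $w$ is near.

Let $\emptyset\ne I\subsetneq M$ and $p=p(w)$. There are three cases.

(a) Some $j\notin I$ has $w_j\le0$. Then $p_j\ge1/2$, and $f_j\ge1/(4m^2)$.

(b) All $w_j>0$ for $j\notin I$, and $|w_i|\le\eta\|w\|$ for all $i\in I$. Setting the coordinates in $I$ to zero shows that $w$ is near. So all $f_j$ are bounded below by a constant.

(c) Some $i\in I$ has $|w_i|>\eta\|w\|$. Since $u_i\le e^{-|w_i|}$, every $j$ satisfies
$$f_j\ge e^{-\|w\|}/(4m^2)\ge u_i^{1/\eta}/(4m^2).$$

In each case (1) holds with a fixed $d$, so $f$ is regular. Now take $c<1/(4m^2)$, $p\in D(i,x,c)$ and $I=\{i\}$. Case (a) is impossible, so $f_j\ge u_i^d$ for all $j$. Every route from $i$ is then $d$-open. Hence $\rho(f)=1$, and Theorem 2.3 gives (ii). □

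In particular, any finite set of environments with algebraic coordinates is matched by one bounded-recall rule. Given $w\in W$, choose $j$ with $w_j>0$ and an integer polynomial in $z_j$ that vanishes on the set and has positive constant term. Its positive and negative parts serve as $P$ and $Q$.

### TWO COLORS

For $m=2$ write $(p,q)$ for the environment. By the *open sides* we mean $\{0\}\times(0,1)$ and $(0,1)\times\{0\}$.

THEOREM 4.2. *A nonempty set $E\subset(0,1)^2$ can be matched by one automaton, or equivalently by one bounded-recall rule, if and only if some $H\in\mathbb Z[p,q]$ vanishes on $E$ and has no zero on the open sides.*

*Proof.* Here $W=\{(1,0),(0,1)\}$. Take $P,Q$ from Theorem 4.1(iii) for $w=(1,0)$. After cancelling a power of $z_1$ and possibly interchanging them, $z_1$ divides $Q$ but not $P$. For large $n$, $H_1=(\bar p\bar q)^n(P-Q)$ is an integer polynomial in $p,q$ that vanishes on $E$ and is positive on $\{0\}\times(0,1)$. Define $H_2$ symmetrically, and take $H=H_1^2+H_2^2$.

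Conversely, given $H$, choose its sign so that $h(q)=H(0,q)$ is positive on $(0,1)$. Write $h=q^s\bar q^{\,t}h_0$ with $h_0>0$ on $[0,1]$. Write $h_0=h_+-h_-$, where $h_\pm$ have nonnegative coefficients and positive constant terms. By compactness $\sup h_-/h_+<1$, so $h\in\mathcal S$ by Lemma 3.2.

Now write $H=h+p(G_+-G_-)$, where $G_\pm$ likewise have nonnegative coefficients and positive constant terms. The function $(h+pG_+)/(pG_-)$ lies in $\mathcal S$, equals 1 on $E$, and has order $-1$ at $w=(1,0)$. The direction $(0,1)$ is symmetric. □

This settles each individual environment. If $p$ and $q$ are both algebraic, exact matching is possible. If they are algebraically independent, it is impossible. In the remaining case, all their relations are multiples of one irreducible polynomial, and matching is possible exactly when that polynomial has no zero on the open sides. Thus some automaton matches at $(1/\pi,1/\pi^2)$, but none matches at $(1/\pi,1/2)$.

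### THE IFD WITH MANY SOURCES

Let $y$ be a vector of supply shares, with $y_i>0$ and $|y|=1$. Following Theorem 3.5 of Thuijsman *et al.* (1995), say that a rule *supports the IFD for $y$* if it matches in some environment $p$ with $p/|p|=y$. An infinite population in its stationary state is then spread over the sources in the proportions $y$. As in their theorem, the statement is static, and $p$ is regarded as adjustable through the bees' critical levels.

For two sources the near–far strategy supports every $y$, by taking $p=y$. For $m\ge3$, no automaton matches on the whole simplex $|p|=1$. Indeed, one can let $p_1\to0$ on this simplex while the other coordinates stay away from 0 and 1, which contradicts (1). A curved surface can take its place.

A *cyclic failures strategy* goes through the sources in a fixed cyclic order and leaves source $i$ after $n_i$ consecutive failures.

THEOREM 4.3. *For every $m\ge2$, one bounded-recall rule supports the IFD for all $y$. If $m\ge3$, then for almost every $y$ no cyclic failures strategy supports it.*

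*Proof.* Let
$$E=\{p\in\Omega:\ |p|^{m+1}=p_1\cdots p_m\}.$$
The function $|p|^{m+1}/(p_1\cdots p_m)\in\mathcal S$ equals 1 on $E$ and has order $-\sum_iw_i<0$ at every $w\in W$. By Theorem 4.1, a bounded-recall rule matches on $E$. For every $y$, the environment $p=(y_1\cdots y_m)\,y$ lies in $E$. This proves the first statement.

Under a cyclic failures strategy, the mean stay at $i$ is $(1-\bar p_i^{\,n_i})/(p_i\bar p_i^{\,n_i})$. The strategy therefore matches exactly when
$$\frac{1-\bar p_i^{\,n_i}}{p_i^2\,\bar p_i^{\,n_i}}$$
is the same for all $i$. These are nonconstant rational functions, so each value of $p_1$ allows only finitely many solutions. The solution set is thus semialgebraic of dimension at most 1, and so is its image under $p\mapsto p/|p|$. For $m\ge3$ this image is a null set in the simplex. There are only countably many cyclic failures strategies. □

## 5. Discussion and Related Literature

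### BOUNDED RECALL

Bandit rules with finite recall go back to Robbins (1956) and Isbell (1959). Rules with finitely many states were studied by Cover & Hellman (1970), and more recently by Liu & Halpern (2020). Storing information in one's own actions, as our signals do, is a familiar device in repeated games (Lehrer, 1988).

The closest comparison of the two kinds of memory that we know is that of Geiger *et al.* (2021). For a two-armed problem they compare a freely writable memory with a window of recent arms and rewards, and they too encode information in the pattern of play. These papers seek a high payoff. Our results concern the entire dependence of the frequencies on the environment. To our knowledge the route number, the bound $(m-1)!$ and the description of the matching sets are new.

### SIMULATING COINS

Mossel & Peres (2005) showed that the functions of one unknown bias that a finite automaton can simulate are the rational functions over $\mathbb Q$ with values in $(0,1)$. Paes Leme & Schneider (2026) showed that rationality does not suffice with several parameters. This is why we work with $\mathcal S$. Condition (1) resembles the polynomial lower bounds of Keane & O'Brien (1994) and Paes Leme & Schneider (2023).

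In those problems the tosses do not count towards the output. For a forager every observation is also a visit, and Lemma 3.4 is needed to account for this. Condition (iii) of Theorem 4.1 and its use with compactness are modelled on the direction-by-direction positivity criteria of Handelman (1985) and Einsiedler & Tuncel (2001).

### RANDOM RULES

The $\epsilon$-sampling strategy of Thuijsman *et al.* uses chance moves. Suppose we allow the next source and register value to be drawn with rational probabilities. Include the current source in the state. Then the necessity proof of Theorem 2.3 is unchanged, except for a constant factor in (3). So such randomization gives no new laws and does not reduce the register.

### SCOPE

We have assumed independent Bernoulli rewards and studied only limiting frequencies. We have not minimized the recall $L$, which may be very large, and the signalling strategy is not offered as a description of real bees. It shows that the lower bound of Section 2 is exact. In the usual two-flower experiment, long-run frequencies alone can never show that a finite-state forager has more than bounded recall. With three flowers they can, in principle, if known over all environments.

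## REFERENCES

ANANTHARAM, V. & TSOUCAS, P. (1989). A proof of the Markov chain tree theorem. *Statist. Probab. Lett.* **8,** 189–192.

COVER, T. M. & HELLMAN, M. E. (1970). The two-armed-bandit problem with time-invariant finite memory. *IEEE Trans. Inform. Theory* **16,** 185–195.

EINSIEDLER, M. & TUNCEL, S. (2001). When does a polynomial ideal contain a positive polynomial? *J. Pure Appl. Algebra* **164,** 149–152.

FRITZ, T. (2021). A generalization of Strassen's Positivstellensatz. *Comm. Algebra* **49,** 482–499.

GEIGER, M., ELOY, C. & WYART, M. (2021). How memory architecture affects learning in a simple POMDP: the two-hypothesis testing problem. arXiv:2106.08849.

HANDELMAN, D. (1985). Positive polynomials and product type actions of compact groups. *Mem. Amer. Math. Soc.* **54,** no. 320.

ISBELL, J. R. (1959). On a problem of Robbins. *Ann. Math. Statist.* **30,** 606–610.

KEANE, M. S. & O'BRIEN, G. L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* **4,** 213–219.

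LEHRER, E. (1988). Repeated games with stationary bounded recall strategies. *J. Econ. Theor.* **46,** 130–144.

LIU, X. & HALPERN, J. Y. (2020). Bounded rationality in Las Vegas: probabilistic finite automata play multi-armed bandits. *Proc. 36th UAI*, PMLR **124**.

MOSSEL, E. & PERES, Y. (2005). New coins from old: computing with unknown bias. *Combinatorica* **25,** 707–724.

PAES LEME, R. & SCHNEIDER, J. (2023). Multiparameter Bernoulli factories. *Ann. Appl. Probab.* **33,** 3987–4007.

PAES LEME, R. & SCHNEIDER, J. (2026). Note on finite-automata Bernoulli factories for rational functions. arXiv:2606.29595.

ROBBINS, H. (1956). A sequential decision problem with a finite memory. *Proc. Natl. Acad. Sci. USA* **42,** 920–923.

SION, M. (1958). On general minimax theorems. *Pacific J. Math.* **8,** 171–176.

THUIJSMAN, F., PELEG, B., AMITAI, M. & SHMIDA, A. (1995). Automata, matching and foraging behavior of bees. *J. theor. Biol.* **175,** 305–316.
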